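# A Short Proof of the O(log k) Bound for Generalized Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized caching, a cache of size $k$ serves requests to pages with sizes in $[1,k]$ and arbitrary fetching costs. Bansal, Buchbinder and Naor gave randomized algorithms that are $O(\log k)$-competitive in the bit and fault models and $O(\log^2 k)$-competitive in general. Adamaszek, Czumaj, Englert and Räcke improved the general bound to $O(\log k)$. We give a short, self-contained proof of this stronger bound, against an oblivious adversary as in those papers. It uses no linear program, duality or differential equation. Each page keeps an integer counter, and a harmonic sum compares the counters with the optimum. A single greedy balancing rule then turns the counters into $\lceil k\rceil+1$ caches, one of which is followed at random.

## 1 Introduction

A cache that is full must discard something before it knows what will be needed next. When all pages are alike, only the future requests matter for this choice. When pages differ in size and in retrieval cost, as files do, the choice also contains a knapsack problem.

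Formally, each page $p$ in a finite universe has a size $w_p\in[1,k]$ and a cost $c_p>0$. Requests arrive one at a time. After each request the cache must contain the requested page and have total size at most $k$. Fetching $p$ costs $c_p$, and evictions are free. A randomized online algorithm is $\alpha$-competitive if, on every request sequence fixed in advance, its expected cost is at most $\alpha$ times the optimal offline cost $\mathrm{OPT}$, plus a constant independent of the sequence.

This is the *general model*. It includes the *bit model*, where $c_p=w_p$, and the *fault model*, where $c_p=1$.

### 1.1 Previous Work

For unit sizes and costs, the best deterministic ratio is $k$ [11]. No randomized algorithm beats the harmonic number $H_k$ [8], and this lower bound carries over to all three models. Cao and Irani [4] and Young [12] gave deterministic $O(k)$-competitive algorithms for the general model. Irani [9] obtained the randomized ratio $O(\log^2 k)$ for the bit and fault models.

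Building on their algorithm for weighted paging [2], Bansal, Buchbinder and Naor [3] proved the ratios $O(\log k)$, $O(\log k)$ and $O(\log^2 k)$ for the bit, fault and general models. They solve a linear program with knapsack cover inequalities [5] by the online primal-dual method, and then round it with a different invariant for each model.

The closest work to ours is that of Adamaszek et al. [1]. They kept the linear programming approach, simplified and improved the rounding, and reached $O(\log k)$ in the general model. Even, Medina and Rawitz [7] extended these algorithms to varying sizes and costs. Kesselheim et al. [10] recently replaced the primal-dual method by a minimax argument for unit-size weighted paging, relying on known rounding results.

### 1.2 Results and techniques

Throughout, let $N=\lceil k\rceil+1$ and $H_N=1+\frac12+\dots+\frac1N$. The following theorem contains all three parts of the main theorem of [3], and it matches the bound of [1] up to a constant factor.

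**Theorem 1.** *For pages with sizes in $[1,k]$ and arbitrary positive costs, there is a randomized online algorithm whose expected cost on every fixed request sequence, starting from an empty cache, is at most $(1120H_N+4)\cdot\mathrm{OPT}$. In particular, it is $O(\log k)$-competitive in the bit, fault and general models.*

The proof has two steps and uses no outside result.

**The Counters.** A page earns money at a rate proportional to its counter plus one, and spends $c_p$ on each increment. Successive increments therefore come after times proportional to $1,\frac12,\frac13,\dots$. This harmonic sum gives a direct comparison with the optimal cache. It takes the place of the linear program, its dual and the exponential update of [1, 3], as well as the discretization step of [1].

**Online Rounding.** The counters are represented by tokens in $N$ bins, and each bin lists the evictions of one cache. There is one invariant: certain groups of tokens are spread evenly over the bins. There is also one repair rule: move a token from a fullest bin to an emptiest bin. We do not track how one repair disturbs the next. We allow the number of moves to triple from each cost level to the one below, which is affordable because the costs fall by a factor of four.

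**Borrowed Ideas.** Truncating sizes at the overflow is the knapsack cover idea of [5], brought to online caching in [3]. The counters are a discrete form of the multiplicative update of [2, 3], and our charging argument resembles the rent in [12]. Size classes, balance above each cost threshold, and repair from expensive pages to cheap ones come from [2, 3].

Two further ideas belong to [1]. One is the uniform distribution on about $k$ caches (see also the account in [6]). The other is to save the second logarithm by guaranteeing an eviction among the largest pages. We describe this last part of [1] from memory, and we claim no novelty for the invariant itself. Our contribution is the shorter proof, namely the counter argument and the common repair lemma.

## 2 Preliminaries

We write $w(X)$ for the total size of a set $X$ of pages. All caches start empty, since other initial contents affect only the additive constant.

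**Cost Levels.** Scale the costs to be at least $1$, and round each one up to a power of $4$. This loses a factor of at most $4$ in the ratio. From now on $c_p\in\{1,4,16,\dots\}$, and our goal is an expected cost of at most $(280H_N+1)\cdot\mathrm{OPT}$.

**Truncated Sizes.** The algorithm maintains a set $S$ of *live* pages. Its *overflow* is $\Delta=w(S)-k$. When $\Delta>0$, the *truncated size* of page $p$ is
$$\tilde w_p=\min\{w_p,\Delta\}.$$
Both quantities always refer to the current set $S$.

**Observation 2.** *Suppose that $\Delta>0$. Then:*

*(a) $\sum_{p\in S\setminus O}\tilde w_p\ge\Delta$ for every set $O$ of pages with $w(O)\le k$.*

*(b) $\sum_{p\in S}\tilde w_p\le N\Delta$.*

*Proof.* In (a), either some term equals $\Delta$, or the sum equals $w(S\setminus O)\ge\Delta$. For (b), $w_p\ge1$ gives $\tilde w_p\le w_p\min\{1,\Delta\}$. So the sum is at most $(k+\Delta)\min\{1,\Delta\}\le(k+1)\Delta\le N\Delta$. □

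## 3 Computing Competitive Counters

**Informal Algorithm Description.** Each page $p$ has an integer counter $h_p$ and an account. For a live page, $h_p$ is roughly the number of caches, out of $N$, that will lack it. A page that is not live is absent from all of them. After each request we raise counters until they are large compared with the overflow, in the following sense.

**Definition 3 (Settled Counters).** *The counters are* settled *if $\Delta\le0$, or if $\Delta>0$ and*
$$\sum_{p\in S}h_p\tilde w_p\ \ge\ 7N\Delta. \tag{1}$$

**Formal Algorithm Description.** Initially $S$ is empty, and all counters and accounts are zero.

> **Counter Algorithm.** When page $q$ is requested, add it to $S$ if it is absent, and reset its counter and account to zero. Then, while the counters are not settled, perform the following *round*:
>
> 1. Pay into the account of every $p\in S\setminus\{q\}$ at rate $(h_p+1)\tilde w_p$, until the account of some such page $p$ holds $c_p$. (This may take no time.)
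> 2. Choose one such page $p$, empty its account, and increment $h_p$.
> 3. If now $h_p=N$, remove $p$ from $S$ and reset $h_p$ to zero.

A round begins only if $w(S)>k\ge w_q$. Hence $S\setminus\{q\}$ is nonempty, and its pages are paid at positive constant rates. A page is incremented at most $N$ times before it leaves $S$, so the loop ends. At that point the counters are settled, $q\in S$ and $h_q=0$.

Let $P$ be the total cost of all increments, where an increment of $h_p$ costs $c_p$.

**Theorem 4.** $P\le 8NH_N\cdot\mathrm{OPT}$.

*Proof.* Let $Y$ be the sum, over all rounds, of the duration of Step 1 multiplied by the overflow during that step. We show that $P\le8NY$ and $Y\le H_N\cdot\mathrm{OPT}$.

**Bounding the Payments:** Inequality (1) fails during Step 1. By Observation 2(b), money is therefore paid at a total rate of at most
$$\sum_{p\in S}h_p\tilde w_p+\sum_{p\in S}\tilde w_p\ \le\ 8N\Delta .$$
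This money covers all the increments, so $P\le8NY$.

**Charging the Optimum:** Fix an optimal solution. In a round for a request to $q$, let $O$ be the optimal cache just after that request is served. During Step 1, charge each page $p\in S\setminus O$ at rate $\tilde w_p$. By Observation 2(a), the total charge over all rounds is at least $Y$.

Now fix a page $p$, and consider the period from one request to $p$ until just before the next one, or until the end of the sequence. Since $q\in O$ in every round, $p$ is being paid whenever it is being charged, and it is paid $h_p+1$ times as fast. Within the period, $p$ is paid at most $c_p$ at each counter value $0,\dots,N-1$, and once it leaves $S$ it does not return. Its charge in the period is thus at most
$$\sum_{h=0}^{N-1}\frac{c_p}{h+1}=c_pH_N .$$

The optimal cache contains $p$ at the start of the period. So if $p$ is charged at all, the optimal solution evicts it during the period. Different periods give different evictions, and each eviction of $p$ follows its own fetch of cost $c_p$. Hence the total charge is at most $H_N\cdot\mathrm{OPT}$. □

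## 4 Rounding the Counters Online

**Tokens and Bins.** Each live page $p$ owns $h_p$ *red* tokens and $h_p$ *blue* tokens, all of size $w_p$ and cost $c_p$. Every token lies in one of $N$ bins. Let $D_b$ be the set of pages with at least one token in bin $b$. The $b$-th cache is
$$C_b=S\setminus D_b .$$

The red tokens will account for pages smaller than $\Delta$, and the blue tokens for all other pages. The invariant, however, does not mention $\Delta$. For integers $i,j\ge0$, define the following *groups*:

- $R(i,j)$ consists of the red tokens with size in $[2^i,2^{i+1})$ and cost at least $4^j$.
- $B(j)$ consists of the $N$ largest blue tokens among those of cost at least $4^j$, or of all of them if there are fewer than $N$. Ties in size are broken in favor of older tokens.

Moving tokens between bins does not change the membership of any group.

**Definition 5 (Balanced Placement).** *A set of tokens is* even *if the numbers of its tokens in any two bins differ by at most one. A placement is* balanced *if every group is even and no page has two red tokens in the same bin.*

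Note that a set of at most $N$ tokens is even exactly when no two of its tokens share a bin.

**Lemma 6.** *If the counters are settled and the placement is balanced, then $w(C_b)\le k$ for every bin $b$.*

*Proof.* Suppose that $w(C_b)>k$. Then $w(D_b)<\Delta$, and in particular $\Delta>0$. We show that (1) fails.

Bin $b$ holds no token of size at least $\Delta$. If there were $N$ or more blue tokens of size at least $\Delta$, then $B(0)$ would consist of $N$ of them, one in every bin. So there are fewer than $N$, and
$$\sum_{p\in S:\ w_p\ge\Delta}h_p\tilde w_p<N\Delta. \tag{2}$$

Next, let $n_i$ be the number of tokens of $R(i,0)$ in bin $b$. The red tokens in $b$ belong to distinct pages, so $\sum_i n_i2^i\le w(D_b)<\Delta$. Evenness gives $|R(i,0)|\le N(n_i+1)$. Since the powers of two below $\Delta$ sum to less than $2\Delta$,
$$\sum_{p\in S:\ w_p<\Delta}h_p\tilde w_p\ \le\sum_{i:\ 2^i<\Delta}N(n_i+1)\,2^{i+1}\ \le\ 2N\Delta+4N\Delta. \tag{3}$$
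Adding (2) and (3) contradicts (1). □

**Online Maintenance.** It remains to keep the placement balanced as the counters change. A *move* transfers one token to another bin, and its cost is the cost of that token.

**Lemma 7.** *Suppose that one token of cost $c$ is added to or deleted from a balanced placement. If a red token is added, suppose that its bin holds no other red token of the same page. Then balance can be restored by moves of total cost at most $8c$.*

We first deduce the main theorem, and then return to the lemma.

*Proof.* (Theorem 1) Run the counter algorithm. When $h_p$ is incremented, add one red and one blue token of $p$. A suitable bin for the red token exists because $h_p$ never exceeds $N$. When $h_p$ is reset, delete the tokens of $p$ one at a time. Apply Lemma 7 after every addition and deletion. All of this is deterministic and online.

The randomized algorithm chooses $b\in\{1,\dots,N\}$ uniformly at the start. After each request has been fully processed as above, it changes its cache to $C_b$. This set fits in the cache by Lemma 6. It contains the requested page, because that page is live and has no tokens.

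A page $p$ can enter $C_b$ only if $p$ enters $S$ or a token of $p$ leaves bin $b$. We bound the resulting fetching cost, summed over all $N$ caches.

- The first entry of $p$ into $S$ costs at most $Nc_p$. The optimum must also fetch $p$, so these entries cost at most $N\cdot\mathrm{OPT}$ in total.
- Each later entry of $p$ also costs at most $Nc_p$. Since the previous entry, $h_p$ has been incremented at least $N$ times. So these entries cost at most $P$ in total.
- The added tokens have total cost $2P$, so the deleted tokens have total cost at most $2P$. By Lemma 7, the moves cost at most $8(2P+2P)=32P$. Tokens leaving bins therefore account for at most $34P$.

By Theorem 4, the expected cost is at most
$$\frac{N\cdot\mathrm{OPT}+35P}{N}\ \le\ (280H_N+1)\cdot\mathrm{OPT}.$$
Returning to the original costs multiplies the ratio by at most $4$. □

*Proof.* (Lemma 7) Write $c=4^\ell$. If the token is blue, let $G_j=B(j)$ for all $j$. If it is red with size in $[2^i,2^{i+1})$, let $G_j=R(i,j)$ for all $j$. The update changes only the groups $G_0,\dots,G_\ell$. Each of them gains at most one token and loses at most one token.

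We repair $G_\ell,G_{\ell-1},\dots,G_0$ in this order. To repair $G_j$, we move only tokens of $G_j$ whose cost is exactly $4^j$. Such moves affect no group other than $G_0,\dots,G_j$. In particular, $G_{j+1}$ is even throughout the repair of $G_j$.

**Finding a Move:** While $G_j$ is not even, let $b$ and $b'$ be bins holding the most and the fewest of its tokens. These two counts differ by at least two.

The tokens of $G_j$ of cost greater than $4^j$ form an even set. Indeed, in the red case this set is $G_{j+1}$. In the blue case it is a subset of $G_{j+1}$, whose tokens lie in distinct bins. Consequently, $b$ holds more tokens of $G_j$ of cost exactly $4^j$ than $b'$ does. Move one of them from $b$ to $b'$.

In the red case these tokens in $b$ belong to distinct pages, and they outnumber the corresponding tokens in $b'$. So we can, and do, choose one whose page has no red token in $b'$.

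**Counting the Moves:** The update changed $|G_j|$ by at most one. Hence there is an integer $a_j$ such that both the old and the new value of $|G_j|/N$ lie in $[a_j,a_j+1]$. Define the *defect* of $G_j$ as the sum, over all bins, of the distance from the number of tokens of $G_j$ in that bin to the set $\{a_j,a_j+1\}$. The defect was $0$ before the update, so it is at most $2$ just after. Each move made for a higher level raises it by at most $2$.

Each move made for level $j$ lowers the defect of $G_j$ by at least $1$. To see this, note that the count of $b$ is above the average, so it is at least $a_j+1$. The count of $b'$ is below the average, so it is at most $a_j$. Thus neither distance increases. As the counts differ by at least two, one of them lies outside $\{a_j,a_j+1\}$, and its distance drops by one.

The repair of $G_j$ therefore ends after $m_j$ moves, where
$$m_j\le2+2(m_{j+1}+\dots+m_\ell).$$
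By induction, $m_{\ell-d}\le2\cdot3^d$ for $0\le d\le\ell$. The total cost of the moves is at most
$$\sum_{d=0}^{\ell}2\cdot3^d\cdot4^{\ell-d}\ \le\ 8\cdot4^\ell=8c. \qquad\square$$

## 5 Concluding Remarks

The proof of Lemma 6 shows where the second logarithm in [3] comes from. Red tokens alone leave an error of one token per size class in each bin. Below $\Delta$ these errors form a geometric series, but each of the $O(\log k)$ classes above $\Delta$ can contribute a full $\Delta$. The blue tokens handle all of those classes at once. The only logarithm left is the harmonic sum in Theorem 4, and a logarithm is unavoidable by [8]. The constants were chosen to keep the proof short.
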